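# E Pluribus Unum: The Exact Price of Sharing a Codebook

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector-quantized calibrators cut a representation into slots and encode every slot with one shared codebook. Sharing saves parameters, but it also prevents different slots from specializing in different classes. We ask how much class evidence this costs when the slots are conditionally i.i.d. For every model with $M$ classes, any number of slot-specific quantizers of size $K$ can be merged into one quantizer of size $\lambda K+M^4$ that keeps a fraction $1-e^{-\lambda}$ of the divergence between every two classes. This fraction is asymptotically optimal for every smooth $f$-divergence when $M^4\ll K\le e^{o(M)}$. At equal size, the worst-case price of sharing is therefore a factor $e/(e-1)\approx1.58$ in the number of slots. For smaller codebooks, the guaranteed fraction of Hellinger evidence is positive exactly when $K\ge M$, and is at least of order $1/\log M$ once $K\ge2M$.

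## 1 Introduction

Predicted probabilities support decisions only if they are both calibrated and informative. A predictor that always reports the class frequencies is calibrated, yet says nothing about the case at hand. Any calibrator that discretizes its input should therefore be judged also by the evidence it discards.

Barbera et al. [1] obtain local multiclass calibration by cutting a representation into $w$ slots and replacing each slot with the index of a codeword. Classical product quantization gives each slot its own codebook [2]. In [1], one codebook serves all slots, and calibration parameters are attached to its indices. Their analysis concerns the statistical benefit of this reuse. We ask about its cost: *how much evidence is lost because all slots must use the same codebook?*

Suppose that the slots are interchangeable patches of a tissue sample. With two diagnoses and a symmetric measure of separation, nothing is lost, since the best codebook can be copied to every patch. With many diagnoses, some patches could record texture and others shape, because different pairs of diagnoses differ in different ways. A shared codebook has to record a little of everything.

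By an argument of Tsitsiklis [3], $O(M^2)$ distinct codebooks always suffice. Pooling them is lossless, but multiplies the codebook size by $O(M^2)$. To our knowledge, no guarantee independent of $M$ was known for a shared codebook of comparable size.

**Our Contributions.**

- $(i)$ We merge arbitrary slot-specific quantizers into one that is about $\lambda$ times as large and keeps a fraction $1-e^{-\lambda}$ of every pairwise divergence (Section 3.1).
- $(ii)$ We prove that this curve is optimal for every $\lambda$, even when the slot-specific quantizers are ordinary nearest-neighbor codebooks (Section 3.2).
- $(iii)$ For Hellinger evidence, we show that two codewords per class already limit the loss to a logarithmic factor, while fewer than one per class give no guarantee (Section 3.3).

## 2 Background

**Preliminaries.** The label $y$ is uniform on $[M]=\{1,\dots,M\}$, with $M\ge2$. A *model* is a family of Borel probability measures $P_1,\dots,P_M$ on $\mathbb R^d$. Given $y=j$, the slots $\mathbf z^{(1)},\dots,\mathbf z^{(w)}$ are i.i.d. with law $P_j$. The slots are thus statistically identical, and any loss is due to sharing itself. We write $P_j[\phi]=\int\phi\,dP_j$. Logarithms are natural.

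A *quantizer of size $K$* is a family $Q=(Q_1,\dots,Q_K)$ of nonnegative Borel functions that sum to one. It gives a slot $\mathbf z$ the index $c$ with probability $Q_c(\mathbf z)$, independently across slots. Nearest-neighbor codebooks are the case where the $Q_c$ are indicators of Voronoi cells.

Quantizers $Q^1,\dots,Q^w$ produce an index sequence $\mathbf s$, which identifies a cell. The predictor that is exactly calibrated on every cell is
$$\hat p_j(\mathbf s)=\mathbb P(y=j\mid\mathbf s)\propto\prod_{t=1}^wP_j[Q^t_{s(t)}].$$
For a shared quantizer it depends only on codeword counts, as do the concentration parameters in the default method of [1].

**Evidence.** A *divergence* is a convex, lower semicontinuous, positively homogeneous function $F:[0,\infty)^2\to[0,\infty]$ with $F(1,1)=0$. It is *regular* if $f=F(\cdot,1)$ is $C^2$ near $1$ and $f''(1)>0$. Put
$$D_{ij}(Q)=\sum_cF\big(P_i[Q_c],P_j[Q_c]\big).$$
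Two regular examples are $F_{\rm KL}(a,b)=a\log(a/b)-a+b$ and $F_{\rm H}(a,b)=(\sqrt a-\sqrt b)^2$. The following standard facts explain what they measure.

**Proposition 1.** *The expected logit margin of the calibrated predictor is*
$$\mathbb E\big[\log(\hat p_i/\hat p_j)\mid y=i\big]=\sum_tD^{\rm KL}_{ij}(Q^t).$$
*Moreover, with $H=\min_{i\ne j}\sum_tD^{\rm H}_{ij}(Q^t)$,*
$$\tfrac12\big(1-\sqrt H\big)\le\max_i\mathbb E[1-\hat p_i\mid y=i]\le\tfrac M2e^{-H/2}.$$

*Proof.* See Appendix A.1.

**Retention.** We compare the best evidence per slot for the hardest pair of classes:
$$E_{\rm sep}(K)=\sup_{w,\,Q^1,\dots,Q^w}\ \min_{i\ne j}\frac1w\sum_tD_{ij}(Q^t),\qquad E_{\rm sh}(K')=\sup_Q\ \min_{i\ne j}D_{ij}(Q).$$
Here each $Q^t$ has size $K\ge2$, and $Q$ has size $K'$. The *retention* is
$$\operatorname{Ret}_F(M,K,K')=\inf\frac{E_{\rm sh}(K')}{E_{\rm sep}(K)},$$
where the infimum runs over all $d$ and all models with $0<E_{\rm sep}(K)<\infty$. A lower bound on retention thus compares the two designs on every individual model.

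## 3 Methodology

Merging codebooks faces two obstacles. Most codewords must be discarded without neglecting any pair of classes. In addition, cells from different codebooks overlap, while a slot can report only one index. For large codebooks the first obstacle disappears, and the second determines the answer.

### 3.1 *Unum:* Merging Many Codebooks into One

We arrange the codebooks in a *cascade*. Each keeps some of its codewords, and a slot moves down the list until it falls in a cell that was kept. Later codebooks see fewer slots, so they keep more codewords to compensate.

**Theorem 1 (Merging).** *Fix a model, a divergence, a number $\lambda>0$, and quantizers $Q^1,\dots,Q^w$ of size $K$. For any real numbers $\tau_{ij}<\frac1w\sum_tD_{ij}(Q^t)$, there is a quantizer $Q$ of size at most $\lambda K+M^4$ such that*
$$D_{ij}(Q)\ge(1-e^{-\lambda})\,\tau_{ij}\qquad\text{for all }i\ne j.$$
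*In particular, $\operatorname{Ret}_F(M,K,K')\ge1-e^{-(K'-M^4)/K}$ for $K'>M^4$.*

*Proof.* See Appendix A.2.

The bound involves neither $w$ nor $d$, and it needs no condition on likelihood ratios or codeword frequencies. If the $P_j$ are atomless, then $Q$ can be taken deterministic: by [4], every quantizer then has a deterministic counterpart with the same index law under each $P_j$.

### 3.2 *Plures:* When Many Codebooks Are Better

A shared quantizer need not reuse the original cells. It could take unions, intersections or entirely new regions. None of this helps in the worst case.

**Theorem 2 (Optimality).** *For all $\lambda,\varepsilon>0$ there is a constant $C$ such that the following holds. If $F$ is regular, $K\ge C\log M$, $M\ge C\log K$ and $K'\le\lambda K$, then*
$$\operatorname{Ret}_F(M,K,K')\le1-e^{-\lambda}+\varepsilon.$$
*The bound is witnessed by slot-specific nearest-neighbor codebooks, in a dimension that depends only on $\lambda$ and $\varepsilon$.*

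*Proof.* See Appendix A.3.

Together, the two theorems answer our question.

**Corollary 1 (The Price of Sharing).** *Let $F$ be regular. If $M\to\infty$, $K/M^4\to\infty$, $\log K=o(M)$ and $K'/K\to\lambda\in(0,\infty)$, then*
$$\operatorname{Ret}_F(M,K,K')\longrightarrow1-e^{-\lambda}.$$

In this range, a shared codebook of equal size keeps 63% of the evidence. Doubling it keeps 86% and tripling it keeps 95%, but no fixed multiple is lossless. By Proposition 1, at equal size, $\lceil(\frac e{e-1}+o(1))w\rceil$ shared slots match every expected logit margin of any design with $w$ specialized slots. No smaller constant works for all models.

### 3.3 *Limen:* Small Codebooks

Theorem 1 is silent when $K'\le M^4$. For Hellinger evidence, a different construction reaches the smallest size at which any guarantee exists.

**Theorem 3 (Small Codebooks).** *Let $F=F_{\rm H}$.*

*(a) If $2\le K<M$, then $\operatorname{Ret}_F(M,K,K)=0$.*

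*(b) If $K\ge M$, then*
$$\operatorname{Ret}_F(M,K,K)\ge\frac1{1440\log M}\Big(\frac{K-M+1}{K}\Big)^2.$$

*Proof.* See Appendix A.4.

For (b), we view the pairwise divergences as values of one quadratic form in $M-1$ variables. We select codewords that preserve this form and overlap heavily only on a small set. We then move each selected codeword off that set without changing its probability under any class.

The default size $K=64$ in [1] lies above the threshold for CIFAR-10 and below it for CIFAR-100. Theorem 3 is a worst-case statement and does not predict performance on either dataset.

## 4 Related Work

**Quantized Calibration.** Separate codebooks are standard in product quantization [2], and a shared codebook is standard in discrete representation learning [5]. Barbera et al. [1] bound estimation error for a fixed shared codebook. We study the evidence available before anything is estimated.

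**Decentralized Detection.** The closest earlier work treats slots as sensors. Tsitsiklis [3] showed that $M(M-1)/2$ groups of identical sensors attain the optimal error exponent, and Step 2 of our proof of Theorem 1 is his reduction. For two hypotheses, the loss relative to unquantized data is characterized in [6, 7, 8]. Pensia, Jog and Loh [7] also bound the sample complexity of $M$-ary testing, including with identical quantizers. Our results instead compare the best identical and non-identical designs on the same model.

**Rounding and Sparsification.** The constant $1-1/e$ is familiar from maximum coverage [9] and contention resolution [10]. The grid in Theorem 2 is Feige's partition system [9]. The additional work is to control arbitrary quantizers, rather than selections of the given sets. Our rounding uses the vertex argument of linear programming, in the spirit of [11]. Theorem 3(b) uses the lower barrier of Batson, Spielman and Srivastava [12]. Pairing that barrier with a different second constraint follows [13], and our second constraint is an exponential potential as in [14].

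## 5 Conclusion

For large codebooks, the worst-case cost of sharing follows one curve, $1-e^{-\lambda}$, for all regular divergences. Within the range of Corollary 1, the cost does not grow with the number of classes.

**Limitations and Future Work.** We assume known class laws and conditionally i.i.d. slots, and we report no experiments. The merged quantizers are generally not nearest-neighbor rules on frozen features, so using them in [1] would require a map applied to each slot before lookup. Size counts indices, and hence calibration parameters, but not the storage for that map. For $2M\le K=O(M^4)$, we do not know whether the factor $\log M$ in Theorem 3 is necessary. We also do not determine the exact retention when $K$ is exponential in $M$.

## A Proofs

### A.1 Proof of Proposition 1

Let $L_j$ be the law of $\mathbf s$ given $y=j$. Since $\hat p_i/\hat p_j=L_i/L_j$, the first claim is additivity of relative entropy.

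For the upper bound,
$$\mathbb E[1-\hat p_i\mid y=i]\le\sum_{j\ne i}\sum_{\mathbf s}\frac{L_iL_j}{L_i+L_j}\le\frac12\sum_{j\ne i}\sum_{\mathbf s}\sqrt{L_iL_j},$$
and $\sum_{\mathbf s}\sqrt{L_iL_j}=\prod_t\big(1-\frac12D^{\rm H}_{ij}(Q^t)\big)\le e^{-H/2}$.

For the lower bound, take a pair attaining $H$. Subadditivity of squared Hellinger distance gives $\mathrm{TV}(L_i,L_j)\le\sqrt H$. Since $1-\hat p_j\ge\hat p_i$, the two conditional risks sum to at least $1-\mathrm{TV}(L_i,L_j)$. ∎

### A.2 Proof of Theorem 1

Let $a=(i,j)$ range over the $n=M(M-1)$ ordered pairs of distinct classes.

**Step 1: Linearization.** The function $F$ is the supremum of its linear minorants. We can therefore choose linear functions $\Lambda_{atc}\le F$ such that, with
$$\nu_{atc}[\phi]=\Lambda_{atc}\big(P_i[\phi],P_j[\phi]\big),\qquad b_{at}=\sum_c\nu_{atc}[Q^t_c],$$
we have $\frac1w\sum_tb_{at}\ge\tau_a$ for every $a$.

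**Step 2: Few codebooks suffice.** Start from the mean of the vectors $(b_{at})_a\in\mathbb R^n$, and move in direction $(1,\dots,1)$ to the last point of their convex hull. This point lies in a face of dimension at most $n-1$. By Carathéodory's theorem, after relabeling there are $L\le n$ positive weights $\pi_\ell$, summing to one, with
$$\sum_{\ell=1}^L\pi_\ell b_{a\ell}\ge\tau_a\qquad\text{for all }a.$$

**Step 3: The cascade.** For $\alpha\in[0,1]^{L\times K}$, set $R_0=1$ and
$$Q^\alpha_{\ell c}=\alpha_{\ell c}\,Q^\ell_c\,R_{\ell-1},\qquad R_\ell=R_{\ell-1}\Big(1-\sum_c\alpha_{\ell c}Q^\ell_c\Big).$$
The functions $Q^\alpha_{\ell c}$, together with $R_L$, form a quantizer $Q^\alpha$. After deleting zero functions, its size is at most $1+|\operatorname{supp}\alpha|$. Since $F\ge0$ and $\Lambda_{a\ell c}\le F$,
$$D_a(Q^\alpha)\ge G_a(\alpha):=\sum_{\ell,c}\nu_{a\ell c}[Q^\alpha_{\ell c}].$$
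Each $G_a$ is affine in any one row of $\alpha$ when the other rows are fixed.

**Step 4: A fractional solution.** Put
$$\theta=1-e^{-\lambda},\qquad r_\ell=1-\theta(\pi_1+\dots+\pi_\ell),\qquad\kappa_\ell=1-r_\ell/r_{\ell-1}.$$
Take $\alpha_{\ell c}=\kappa_\ell$ for every $c$. Then $R_\ell\equiv r_\ell$ and $Q^\alpha_{\ell c}=\theta\pi_\ell Q^\ell_c$, so $G_a(\alpha)\ge\theta\tau_a$. Moreover,
$$\sum_\ell\kappa_\ell\le\sum_\ell\log(r_{\ell-1}/r_\ell)=-\log(1-\theta)=\lambda.$$

**Step 5: Rounding.** Process the rows one at a time. At row $\ell$, consider all replacements $x\in[0,1]^K$ that leave every $G_a$ unchanged. They form a polytope, cut out of the cube by $n$ affine equations, which contains the constant row $\kappa_\ell$. Replace the row by a vertex minimizing $\sum_cx_c$.

A vertex has at most $n$ coordinates in $(0,1)$. This vertex also has at most $\kappa_\ell K$ coordinates equal to $1$. After all rows are processed, we still have $G_a\ge\theta\tau_a$, and the size is at most
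$$1+\sum_\ell(\kappa_\ell K+n)\le\lambda K+n^2+1\le\lambda K+M^4.$$
The bound on retention follows by letting the $\tau_a$ increase to their limits and taking suprema. ∎

### A.3 Proof of Theorem 2

Let $x$ be uniform on the grid $[K]^L\subset\mathbb R^L$. For $r=(\ell,c)$, call $S_r=\{x_\ell=c\}$ a *slab* of direction $\ell$. Given a quantizer $Q$, discard indices of probability zero and define
$$q_u=\mathbb E\,Q_u(x),\qquad p_{ur}=\frac{\mathbb E[Q_u\mathbf 1_{S_r}]}{q_u},\qquad I_\ell=\sum_uq_u\sum_cp_{u,(\ell,c)}^2.$$
For each $u$, the numbers $p_{ur}$ sum to one in each direction.

**Lemma 1.** *For all $\lambda,\varepsilon>0$ there are $L$ and $K_0$ such that, for $K\ge K_0$, every quantizer of size at most $\lambda K$ satisfies $L\min_\ell I_\ell\le1-e^{-\lambda}+\varepsilon$.*

*Proof.* Fix $\delta\in(0,1)$ and $L>2\lambda/\delta^2$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $Q$.

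Call $u$ *large* if $q_u\ge K^{-3/2}$. The other indices have total probability at most $\lambda K^{-1/2}$, so they contribute $o(1)$ to $\sum_\ell I_\ell$.

For large $u$, let $T_u=\{r:p_{ur}\ge K^{-1/8}\}$, so that $|T_u|\le LK^{1/8}$. Distinct slabs intersect in probability at most $K^{-2}$, and pointwise
$$\sum_{r\in T_u}\mathbf 1_{S_r}\le1+\sum_{\{r,r'\}\subset T_u}\mathbf 1_{S_r\cap S_{r'}}.$$
Multiplying by $Q_u/q_u$ and taking expectations gives
$$\sum_{r\in T_u}p_{ur}\le1+L^2K^{-1/4}.\tag{1}$$
Slabs outside $T_u$ contribute at most $LK^{-1/8}$ to $\sum_rp_{ur}^2$. Hence, for every nonempty set $G$ of directions,
$$\sum_{r\in G\times[K]}p_{ur}^2\le\max_{r\in G\times[K]}p_{ur}+o(1).\tag{2}$$

Call $(u,r)$ *heavy* if $u$ is large and $p_{ur}\ge\delta$. By (1), for large $K$ there are at most $2\lambda K/\delta$ heavy pairs. Let $G$ consist of the directions that occur in at most $\delta K$ heavy pairs. Then $|G|\ge L-2\lambda/\delta^2$.

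Let $r(u)$ attain the maximum in (2). The large indices for which $(u,r(u))$ is not heavy contribute at most $\delta$ to $\sum_uq_up_{u,r(u)}$. Because $\sum_uQ_u=1$, the remaining large indices contribute at most the probability of the union of their slabs $S_{r(u)}$.

Suppose this union uses $\kappa_\ell K$ slabs of direction $\ell$. Then $\kappa_\ell\le\delta$ and $\sum_\ell\kappa_\ell\le\lambda$. By independence of the coordinates, its probability is
$$1-\prod_\ell(1-\kappa_\ell)\le1-e^{-\lambda/(1-\delta)}.$$
We conclude that
$$(L-2\lambda/\delta^2)\min_\ell I_\ell\le\sum_{\ell\in G}I_\ell\le1-e^{-\lambda/(1-\delta)}+\delta+o(1).$$
Choose $\delta$ small, then $L$ large, then $K_0$ large. ∎

We now prove the theorem. Take $L$ and $K_0$ from Lemma 1 with $\varepsilon/2$ in place of $\varepsilon$. Put $m=\lceil M/L\rceil$ and fix a small $\zeta>0$.

**Step 1: Nearly orthogonal signals.** If $C$ is large, there is a matrix $\sigma\in[-2,2]^{K\times m}$ with zero column sums such that
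$$\Big|\frac1m\sum_k\sigma_{ck}\sigma_{c'k}-\mathbf 1_{c=c'}\Big|\le\zeta,\qquad\Big|\frac1K\sum_c\sigma_{ck}\sigma_{ck'}-\mathbf 1_{k=k'}\Big|\le\zeta\tag{3}$$
for all $c,c',k,k'$. To see this, draw independent uniform signs. By Hoeffding's inequality, all column means and all off-diagonal averages in (3) are at most $\zeta/4$ in absolute value, except with probability at most
$$K^2e^{-m\zeta^2/32}+2m^2e^{-K\zeta^2/32}<1.$$
Subtracting the column means then changes each product by at most $3\zeta/4$.

**Step 2: The model.** Index classes by $(\ell,k)\in[L]\times[m]$, and call the classes with a common $\ell$ a *group*. Delete at most one class per group so that exactly $M$ remain. For small $\vartheta>0$, let $P_{(\ell,k)}$ have density $1+\vartheta\sigma_{x_\ell k}$ with respect to the uniform law.

For any quantizer,
$$P_j[Q_u]=q_u(1+\vartheta\xi_{uj}),\qquad\xi_{u,(\ell,k)}=\sum_cp_{u,(\ell,c)}\sigma_{ck}\in[-2,2].$$
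Since $f\ge0$ and $f(1)=0$, we have $f'(1)=0$. Taylor expansion gives
$$D_{ij}(Q)=(1+o(1))\frac{f''(1)\vartheta^2}2\,\Delta_{ij}(Q),\qquad\Delta_{ij}(Q)=\sum_uq_u(\xi_{ui}-\xi_{uj})^2,$$
as $\vartheta\to0$, uniformly in $Q$, $i$ and $j$. It therefore suffices to compare the values of $\Delta$.

**Step 3: Separate codebooks.** The nearest-neighbor rule $Q^\ell$ for the codebook $\{c\,\mathbf e_\ell:c\in[K]\}$ reports $x_\ell$. It has $\xi_{c,(\ell,k)}=\sigma_{ck}$, and $\xi=0$ for the other groups.

By (3), two classes in group $\ell$ have $\Delta\ge2-4\zeta$ under $Q^\ell$. Classes in different groups $\ell,\ell'$ have $\Delta\ge1-\zeta$ under each of $Q^\ell$ and $Q^{\ell'}$. Thus every pair satisfies
$$\frac1L\sum_\ell\Delta_{ij}(Q^\ell)\ge\frac{2-4\zeta}L.$$

**Step 4: A shared codebook.** Let $Q$ have size at most $\lambda K$, and let $\ell$ minimize $I_\ell$. Set $\mathbf v_k=(\sqrt{q_u}\,\xi_{u,(\ell,k)})_u$. By (3), $\sum_{k\le m}\|\mathbf v_k\|^2\le m(I_\ell+\zeta)$.

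The mean squared distance among $m'$ vectors is at most $2/(m'-1)$ times the sum of their squared norms. Group $\ell$ has $m'\ge m-1$ classes, so two of them satisfy
$$\Delta_{ij}(Q)\le\frac{2m}{m-2}(I_\ell+\zeta).$$
Combining this with Step 3 and Lemma 1, and letting $\vartheta\to0$, gives
$$\operatorname{Ret}_F(M,K,K')\le\frac m{m-2}\cdot\frac{1-e^{-\lambda}+\varepsilon/2+L\zeta}{1-2\zeta}.$$
Choose $\zeta$ small and then $C$ large. Since $K,M\ge C\log2$, this also makes $m$ large and ensures $K\ge K_0$. ∎

### A.4 Proof of Theorem 3

**Part (a).** Label both the classes and the slot values by $0,\dots,M-1$. Fix a small $\rho>0$, and set $\beta_j=\rho^j$ for $j\ge1$ and $\eta=\beta_{M-1}$. Let $P_0$ put mass $\beta_j$ on each $j\ge1$ and the rest, which is at least $1/2$, on $0$. Obtain $P_j$ from $P_0$ by moving mass $\sqrt{\beta_j\eta}\le\beta_j$ from $0$ to $j$.

The binary quantizer that tests for the value $j$ separates class $j$ from every other class by at least $\eta/(1+\sqrt2)^2$. Hence $E_{\rm sep}(K)\ge\eta/(6M)$.

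Now let $Q$ have size $K$, and put $q_u=P_0[Q_u]$, omitting null indices. Bounding squared Hellinger distance by $\chi^2$ gives
$$D_{0j}(Q)\le\eta\beta_j\sum_u\frac{Q_u(j)^2+Q_u(0)^2}{q_u}\le\eta\sum_u\min\Big\{\frac{\beta_j}{q_u},\frac{q_u}{\beta_j}\Big\}+2\rho\eta.$$
The second inequality uses $Q_u(j)\le\min\{1,q_u/\beta_j\}$ and $Q_u(0)\le2q_u$.

For each $u$, the minimum exceeds $\sqrt\rho$ for at most one $j$. For an index with $q_u\ge1/K$, it does so for no $j$ once $\rho\le K^{-2}$. Since $K-1<M-1$, some $j$ has $D_{0j}(Q)\le\eta(K\sqrt\rho+2\rho)$. Let $\rho\to0$.

**Part (b).** If $K>2M^4$, apply Theorem 1 with $\lambda=1/2$. We may thus assume $M\le K\le2M^4$.

Take any slot-specific design. Apply Step 2 of Appendix A.2 to the vectors $(D_{ij}(Q^t))_{ij}$. This replaces the design by a weighted family of at most $M^2$ quantizers, without decreasing any average divergence. List all their component functions as $\phi_1,\dots,\phi_N$, where $N\le2M^6$, and give each the weight $\pi_c$ of its quantizer. Then
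$$\sum_c\pi_c\phi_c=1,\qquad\sum_c\pi_c=K.$$
Put $d_0=M-1$ and
$$v_c=\Big(\sqrt{P_j[\phi_c]}-\sqrt{P_M[\phi_c]}\Big)_{j<M}\in\mathbb R^{d_0},\qquad\Sigma=\sum_c\pi_cv_cv_c^\top.$$
With $\mathbf e_M=0$, the average divergence of the pair $(i,j)$ is $(\mathbf e_i-\mathbf e_j)^\top\Sigma(\mathbf e_i-\mathbf e_j)$. We may assume $\Sigma\ne0$.

**Lemma 2 (Selection).** *Let $\mu$ be a probability measure and $r$ an integer with $d_0<r\le2K$. There are weights $\omega_c\ge0$, at most $r$ of them nonzero, such that*
$$\sum_c\omega_cv_cv_c^\top\succeq\frac r{2K}\Big(1-\sqrt{d_0/r}\Big)^2\Sigma,\qquad\int\exp\Big(\sum_c\omega_c\phi_c\Big)d\mu\le e^4.$$

*Proof.* Restrict to the range of $\Sigma$ and change coordinates so that $\Sigma=I$. Put $\kappa=1-\sqrt{d_0/r}$ and $\Phi_l(A)=\operatorname{tr}(A-lI)^{-1}$.

We use the following fact from [12, Lemma 3.4 and Claim 3.6]. If $A\succ lI$ and $\Phi_l(A)\le1-\kappa$, there is a quadratic form $\mathcal L$ of trace at least $\kappa$ such that $0<1/t\le\mathcal L(v)$ implies
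$$A+tvv^\top\succ(l+1)I,\qquad\Phi_{l+1}(A+tvv^\top)\le\Phi_l(A).$$

Start from $A=0$, $l=-\sqrt{d_0r}$ and $\omega=0$, so that the hypothesis holds. At each step define
$$W=\sum_c\omega_c\phi_c,\quad\Psi=\int e^Wd\mu,\quad m_c=\frac1\Psi\int\phi_ce^Wd\mu,\quad U_c=\frac{1/K+m_c}2.$$
Since $\sum_c\pi_cU_c=1$ and $\sum_c\pi_c\mathcal L(v_c)\ge\kappa$, some $c$ has $\mathcal L(v_c)\ge\kappa U_c$. Take $t=1/(\kappa U_c)$, add $tv_cv_c^\top$ to $A$, and increase $l$ by one. Also increase $\omega_c$ by
$$\frac{\kappa t}{2K}=\frac1{1+Km_c}\le1.$$
Because $e^x\le1+2x$ on $[0,1]$, this multiplies $\Psi$ by at most $1+2/K$.

After $r$ steps we have $\Psi\le e^4$ and $A\succ r\kappa I$. Finally, $\sum_c\omega_cv_cv_c^\top=\kappa A/(2K)$. ∎

**Lemma 3 (Relocation).** *There is a probability measure $\mu$ with the following property. For every Borel set $B$ with $\mu(B)\le1/(2NM)$ and every $c$, there is a function $\tilde\phi_c$ that vanishes on $B$ and satisfies*
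$$0\le\tilde\phi_c\le2\phi_c,\qquad P_j[\tilde\phi_c]=P_j[\phi_c]\quad\text{for all }j.$$

*Proof.* Let $p_j$ be the density of $P_j$ with respect to $\bar P=\sum_jP_j$, and let $X_c=\operatorname{span}_j(\phi_cp_j)\subset L^1(\bar P)$. Choose an Auerbach basis of each $X_c$. This is a basis of unit vectors in which all coefficients of any $g\in X_c$ have absolute value at most $\|g\|_1$.

Let $\mu$ be the average of the measures $|b|\,d\bar P$ over all these basis vectors $b$, of which there are at most $NM$. For $g\in X_c$,
$$\int_B|g|\,d\bar P\le NM\mu(B)\|g\|_1\le\tfrac12\|g\|_1.$$
Write $B'$ for the complement of $B$. It follows that $|\int_Bg\,d\bar P|\le\int_{B'}|g|\,d\bar P$. By the Hahn–Banach theorem, there is $h_c$ with $|h_c|\le1$ such that $\int_{B'}h_cg\,d\bar P=\int_Bg\,d\bar P$ on $X_c$. Take $\tilde\phi_c=(1+h_c)\phi_c\mathbf 1_{B'}$. ∎

**Combining the lemmas.** Apply Lemma 2 with the measure $\mu$ of Lemma 3. We claim that there are weights, at most $K-1$ of them nonzero, with $\int e^Wd\mu\le e^4$ and
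$$\sum_c\omega_cv_cv_c^\top\succeq\gamma\Sigma,\qquad\gamma=\frac{(K-M+1)^2}{48K^2}.\tag{4}$$

If $K>M$, take $r=K-1$. Since $1-\sqrt{d_0/r}\ge(r-d_0)/(2r)$, the factor in Lemma 2 is at least $(K-M)^2/(8K^2)\ge\gamma$.

If $K=M$, take $r=2d_0$, which gives a factor of at least $1/24$. Among the resulting vectors $\sqrt{\omega_c}\,v_c$, keep a basis of their span of maximal volume, and set the other weights to zero. At most $d_0=K-1$ vectors remain. By Cramer's rule, each of the original vectors has coefficients in $[-1,1]$ in this basis. By Cauchy–Schwarz, the quadratic form therefore shrinks by a factor of at most $2d_0^2$. The function $W$ only decreases, so the claim holds.

Now put $T=4+\log(2NM)\le15\log M$ and $B=\{W>T\}$. Markov's inequality gives $\mu(B)\le1/(2NM)$, so Lemma 3 applies. The functions $Q_c=\omega_c\tilde\phi_c/(2T)$ sum to at most one. Adding one index for the remainder gives a quantizer $Q$ of size at most $K$. By (4),
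$$D_{ij}(Q)\ge\frac1{2T}\sum_c\omega_c\langle v_c,\mathbf e_i-\mathbf e_j\rangle^2\ge\frac\gamma{30\log M}\,(\mathbf e_i-\mathbf e_j)^\top\Sigma(\mathbf e_i-\mathbf e_j)$$
for every pair of classes. Taking the minimum over pairs and the supremum over designs proves (b). ∎
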